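\documentclass[12pt]{amsart}

\usepackage{natbib}
\usepackage{amssymb,amsmath,amsfonts}

\newcommand{\re}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\allpoly}{\re\langle X\rangle}
\newcommand{\allseries}{\re\langle\langle X\rangle\rangle}
\newcommand{\allseriesLC}{\re_{LC}\langle\langle X\rangle\rangle}
\newcommand{\liepoly}{\mathcal L(X)}
\newcommand{\Hank}{\mathcal H}
\newcommand{\gc}{\mathfrak g_c}
\newcommand{\ic}{\mathfrak i_c}
\newcommand{\cmix}{c_{\rm mix}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title[Realizations of Palindromic Input-Output Systems]
{On Finite Dimensional Realizations of Palindromic Input-Output Systems}
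\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Chen--Fliess series is palindromic when its generating series is supported on palindromes.
Gray and Verriest showed that two families of single-input linear systems with this symmetry have infinite Hankel rank and infinite Lie rank.
Here the realization problem is solved for all palindromic series with real scalar coefficients, linear or not, over any finite alphabet.
The first goal is to bound the dimension of the syntactic Lie algebra of a series by the product of its Lie rank and the Lie rank of its reversal.
The second and main goal is to prove that a palindromic series has finite Lie rank if and only if it becomes rational once the powers of single letters are deleted.
All such series are listed explicitly. When the Lie rank is $n$, the remaining rational series has Hankel rank at most $(n+1)^{14+8\log_2(n+1)}$, whatever the number of inputs.
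Finally, a single-input palindromic linear series is shown to be algebraic exactly when its coefficients have a rational generating function, which confirms a conjecture of Gray and Verriest.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Realization theory for analytic input-output systems rests on two rank conditions due to Fliess.
A convergent Chen--Fliess series has a bilinear realization when its generating series has finite Hankel rank, and a control-affine realization when the Lie rank is finite \citep{Fliess_81,Fliess_83}.
The second condition is in general far weaker than the first. It is also harder to test, since it involves the entire free Lie algebra.

The interaction of these conditions with symmetry was first seen for exchangeable series, all of which have finite Lie rank \citep{Fliess_81}.
Two further symmetries were introduced by \citet{Gray-Verriest_25}. A series is {\em coefficient reversible} if a word and its reversal always have the same coefficient, and {\em palindromic} if only palindromes have nonzero coefficients.
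They proved that the globally and locally maximal palindromic linear series
\begin{equation} \label{eq:maximal}
\sum_{j=0}^\infty KM^{2j}\,x_0^jx_1x_0^j,\qquad \sum_{j=0}^\infty KM^{2j}(2j)!\,x_0^jx_1x_0^j,
\end{equation}
where $K,M>0$, have infinite Hankel rank and infinite Lie rank. They also conjectured that the second series is not algebraic.
Their Lie rank argument applies to any series $\sum_j\alpha_jx_0^jx_1x_0^j$ with infinite support, but it depends on each word containing exactly one input letter. Once this restriction is dropped, both realizable and nonrealizable series with infinite support occur, and no criterion separating them appears to be known.

The closest results elsewhere belong to formal language theory.
\citet{Horvath-etal_87} proved that a regular language of palindromes is a finite union of sets $\{\tilde\eta(\mu\nu)^j\mu\eta:j\geq 0\}$, where $\mu$ and $\nu$ are palindromes and $\tilde\eta$ is the reversal of $\eta$; see also \citet{Domosi-etal_16}.
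That theorem does not apply here, since the support of a series with finite Lie rank, or even of a rational series, need not be regular.
Palindromes also appear in the description by \citet{Duchamp-Thibon_89} of the words that occur in Lie polynomials. This result is an essential ingredient below.

The first goal here is to determine what coefficient reversibility imposes on a realization.
It is shown that the syntactic Lie algebra of a series, which is the Lie algebra of a minimal realization when one exists, has dimension at most the product of the Lie ranks of the series and its reversal (Theorem~\ref{th:product-bound}).
For a coefficient reversible series of Lie rank $n$ the bound is $n^2$, and it is attained.
As a consequence, every input reversible Fliess operator with a finite dimensional realization has one on a matrix group with an involution (Theorem~\ref{th:matrix-realization}).
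The bound has a geometric precedent in the theory of physical structures, where the product of the dimensions of two manifolds counts the parameters in the group of motions of a two-point function \citep{Mikhailichenko_85}. The proof given here is formal and needs no convergence or genericity assumption.

The second and main goal is to find all scalar palindromic series of finite Lie rank (Theorem~\ref{th:main}).
They are exactly the palindromic series that differ from a rational series by a sum of series in one letter. The rational part is supported on the same sets that appear in the theorem of Horv\'ath, Karhum\"aki and Kleijn.
In system terms, a realizable palindromic Fliess operator is a bilinear system in parallel with static functions of time and of the individual input integrals.
The dimension of the bilinear system is bounded quasi-polynomially in the Lie rank, independently of the number of inputs (Theorem~\ref{th:Hankel-bound}).
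The four rank theorems of \citet{Gray-Verriest_25} for \eqref{eq:maximal} are special cases.
Their conjecture is then settled by identifying all the algebraic series of the form $\sum_j\alpha_jx_0^jx_1x_0^j$ (Theorem~\ref{th:algebraic}). This last step adapts a linearization used by \citet{Makarov_21} for grammars over the field with two elements.

Notation and the cited results are collected in the next section.
Coefficient reversible series are treated in Section~\ref{sec:reversible} and palindromic series in Section~\ref{sec:palindromic}.
Section~\ref{sec:linear} specializes to single-input, single-output (SISO) linear systems, and Section~\ref{sec:conclusions} concludes. A counting argument is deferred to the appendix.

\section{Preliminaries}
\label{sec:preliminaries}

Fix an alphabet $X=\{x_0,x_1,\ldots,x_m\}$ with $m\geq 1$. Write $X^\ast$ for the set of words, $X^j$ for the words $\eta$ of length $|\eta|=j$, and $\emptyset$ for the empty word.
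All series have real scalar coefficients. The sets of series $c=\sum_{\eta}(c,\eta)\eta$ and of polynomials are $\allseries$ and $\allpoly$, and they are paired by $(c,p)=\sum_\eta(c,\eta)(p,\eta)$.
The words with $(c,\eta)\neq 0$ form the support $\supp(c)$.
The {\em left shift} of $c$ by a word $\omega$ is given by $(\omega^{-1}c,\eta)=(c,\omega\eta)$.
The free Lie algebra is $\liepoly\subset\allpoly$, and $\mathcal L_j$ is its homogeneous component of degree $j$.

Reversal of words, $\eta\mapsto\tilde\eta$, extends linearly to series. It maps $\liepoly$ onto itself because it sends $[p,q]$ to $[\tilde q,\tilde p]$.
Following \citet{Gray-Verriest_25}, $c$ is {\em coefficient reversible} if $\tilde c=c$, and {\em palindromic} if $\tilde\eta=\eta$ for all $\eta\in\supp(c)$. The second property implies the first.

\subsection{Chen--Fliess series}

For an integrable input $u:[0,T]\to\re^m$, put $u_0=1$, $E_\emptyset[u]=1$, and
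\[
E_{x_i\eta}[u](t)=\int_0^tu_i(\tau)E_\eta[u](\tau)\,d\tau,\qquad
F_c[u](t)=\sum_{\eta\in X^\ast}(c,\eta)E_\eta[u](t).
\]
Let $\allseriesLC$ consist of the series with $|(c,\eta)|\leq KM^{|\eta|}|\eta|!$ for some $K,M>0$.
For these series the sum converges when $T$ and $u$ are small, and the resulting {\em Fliess operator} $F_c$ determines $c$ uniquely \citep{Fliess_81,Wang-Sontag_92}. Identities between operators are always meant for small $T$ and $u$.

With $u_t(\tau)=u(t-\tau)$, the operator is {\em input reversible} if $F_c[u_t](t)=F_c[u](t)$. By \citet[Lemma~3.2]{Gray-Verriest_25},
\begin{equation} \label{eq:input-reversal}
E_\eta[u_t](t)=E_{\tilde\eta}[u](t),\quad \eta\in X^\ast.
\end{equation}
Together with uniqueness, this shows that $F_c$ is input reversible precisely when $\tilde c=c$.

\subsection{Differential representations}

The {\em Hankel mapping} $\Hank_c:\allpoly\to\allseries$ is defined by $(\Hank_c(p),\xi)=(c,\xi p)$. Its kernel is a left ideal. The {\em Hankel rank} and {\em Lie rank} are
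\[
\rho_H(c)=\dim\Hank_c(\allpoly),\qquad \rho_L(c)=\dim\Hank_c(\liepoly).
\]
Thus $\rho_H(c)$ is the rank of the Hankel matrix $[(c,\xi\eta)]_{\xi,\eta}$. Both ranks are subadditive, and $\rho_L(c)\leq\rho_H(c)$. Since $\Hank_{\omega^{-1}c}(p)=\omega^{-1}\Hank_c(p)$,
\begin{equation} \label{eq:shift}
\rho_L(\omega^{-1}c)\leq\rho_L(c).
\end{equation}

Given square matrices $N_0,\ldots,N_m$, let $p\mapsto N_p$ be the algebra homomorphism with $x_i\mapsto N_i$.
A series is {\em rational} if $(c,\eta)=CN_\eta z_0$ for some such matrices, a row $C$, and a column $z_0$. This is equivalent to $\rho_H(c)<\infty$.
Rational series are closed under sums, concatenation products, and restriction to a regular language \citep{Berstel-Reutenauer_88}.

Now consider an analytic control-affine system
\begin{equation} \label{eq:affine}
\dot z=g_0(z)+\sum_{i=1}^mg_i(z)u_i,\quad z(0)=z_0,\quad y=h(z).
\end{equation}
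Let $L_{x_i}$ be the Lie derivative along $g_i$, and extend this notation linearly to $\allpoly$ using the rule $L_{\xi\eta}=L_\eta L_\xi$. The system realizes $F_c$ exactly when $(c,\eta)=L_\eta h(z_0)$ for all $\eta$.
For $p\in\liepoly$, the operator $L_p$ is the derivative along a vector field $g_p$, and $g_{[p,q]}=[g_q,g_p]$.
For $c\in\allseriesLC$, a realization \eqref{eq:affine} exists if and only if $\rho_L(c)<\infty$, and then the minimal dimension is $\rho_L(c)$ \citep{Fliess_83,Isidori_95}.

\subsection{Algebraic formal power series}

A {\em proper algebraic system} is a set of equations $z_i=p_i$, $1\leq i\leq N$, where each $p_i$ is a real noncommutative polynomial in the letters of $X$ and $z_1,\ldots,z_N$, and $(p_i,\emptyset)=(p_i,z_j)=0$ for all $j$.
It has a unique solution in series without constant term. A series without constant term is {\em algebraic} if it is a component of such a solution \citep{Salomaa-Soittola_78}.

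\subsection{Two facts about words}

Call a word {\em mixed} if it contains at least two distinct letters.

\begin{theorem}[\citealp{Duchamp-Thibon_89}] \label{th:DT}
A nonempty word has coefficient zero in every Lie polynomial if and only if it is a palindrome of even length or a power $a^j$ of a letter with $j\geq 2$.
\end{theorem}

A second proof is given by \citet{Michos_10}. In particular, for each mixed word $\eta$ of odd length $j$ there is a $p\in\mathcal L_j$ with $(p,\eta)=1$.

\begin{lemma}[\citealp{Lyndon-Schutzenberger_62}] \label{le:conjugacy}
If $\theta^\prime\pi=\pi\theta$ for words with $\theta\neq\emptyset$, then $\theta^\prime=\mu\nu$, $\theta=\nu\mu$, and $\pi=(\mu\nu)^i\mu$ for some words $\mu,\nu$ and some $i\geq 0$.
\end{lemma}

\section{Coefficient reversible series of finite Lie rank}
\label{sec:reversible}

\subsection{The syntactic Lie algebra}

The following object is the Lie analogue of the syntactic algebra of a series. Its role in realization theory goes back to \citet{Fliess_83}.

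\begin{definition}
The {\em syntactic Lie algebra} of $c\in\allseries$ is $\gc=\liepoly/\ic$, where $\ic$ is the Lie ideal
\[
\ic=\{p\in\liepoly:(c,\xi p\eta)=0\ \text{for all }\xi,\eta\in X^\ast\}.
\]
\end{definition}

Its dimension will be estimated using a lemma about commutative power series.

\begin{lemma} \label{le:two-modules}
Let $s$ and $t$ be disjoint finite tuples of commuting indeterminates, and let $V\subset\re[[s,t]]$ be a finite dimensional real subspace. Suppose $V$ lies in an $\re[[t]]$-submodule with $n$ generators and also in an $\re[[s]]$-submodule with $n^\prime$ generators. Then $\dim V\leq nn^\prime$.
\end{lemma}

\begin{proof}
Since both rings are integral domains, $V$ contains at most $n$ elements that are linearly independent over $\re[[t]]$, and at most $n^\prime$ that are linearly independent over $\re[[s]]$.

Order the exponents of $s$ lexicographically. This is a well ordering compatible with addition. Write $v=\sum_\alpha s^\alpha v_\alpha(t)$, and call the least $\alpha$ with $v_\alpha\neq0$ the order of $v\neq 0$.
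Elements with distinct orders are independent over $\re[[t]]$. So at most $n$ orders occur in $V$.
For each of them let
\[
V_\alpha=\{v\in V:v_\gamma=0\text{ for all }\gamma<\alpha\},\qquad U_\alpha=\{v_\alpha:v\in V_\alpha\}.
\]
The spaces $U_\alpha$ are the successive quotients of a filtration of $V$, so $\dim V=\sum_\alpha\dim U_\alpha$.

It remains to show that $\dim U_\alpha\leq n^\prime$. Choose $v^1,\ldots,v^r\in V_\alpha$ such that the $v^i_\alpha$ form a basis of $U_\alpha$.
Suppose $\sum_ia_i(s)v^i=0$ with the $a_i$ not all zero, and let $\beta$ be the least exponent that occurs in any $a_i$.
The coefficient of $s^{\alpha+\beta}$ gives the nontrivial real relation $\sum_ia_{i,\beta}v^i_\alpha=0$, which is impossible.
Hence the $v^i$ are independent over $\re[[s]]$, and $r\leq n^\prime$.
\end{proof}

\begin{theorem} \label{th:product-bound}
Let $c\in\allseries$. Then $\gc$ is finite dimensional if and only if both $c$ and $\tilde c$ have finite Lie rank. In that case,
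\[
\max\{\rho_L(c),\rho_L(\tilde c)\}\leq\dim\gc\leq\rho_L(c)\,\rho_L(\tilde c).
\]
\end{theorem}

\begin{proof}
Define
\begin{align*}
\mathfrak a&=\{p\in\liepoly:(c,\xi p)=0\text{ for all }\xi\in X^\ast\},\\
\mathfrak b&=\{p\in\liepoly:(c,p\eta)=0\text{ for all }\eta\in X^\ast\}.
\end{align*}
The codimension of $\mathfrak a$ in $\liepoly$ is $n=\rho_L(c)$. Since $(c,p\eta)=(\tilde c,\tilde\eta\tilde p)$, the codimension of $\mathfrak b$ is $n^\prime=\rho_L(\tilde c)$. Both spaces contain $\ic$, which gives the lower bound and the ``only if'' statement.

Assume $n$ and $n^\prime$ are finite. It suffices to prove $\dim U\leq nn^\prime$ for each finite dimensional $U\subset\liepoly$ with $U\cap\ic=0$.
A descending chain of subspaces of $U$ stabilizes. So there is an $\ell\geq1$ such that every nonzero $p\in U$ has $(c,\xi p\eta)\neq0$ for some $\xi,\eta$ of length at most $\ell$.
Spell the word $(x_0x_1\cdots x_m)^\ell$ as $y_1y_2\cdots y_N$ and put
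\[
G(s)={\rm e}^{s_1y_1}{\rm e}^{s_2y_2}\cdots{\rm e}^{s_Ny_N}.
\]
This is a power series in the commuting indeterminates $s=(s_1,\ldots,s_N)$ with coefficients in $\allpoly$. Every word of length at most $\ell$ is the coefficient of some square-free monomial in $s$.
Pairing with $c$ coefficient by coefficient, the linear map
\[
p\mapsto\Phi_p=(c,G(s)\,p\,G(t))\in\re[[s,t]]
\]
is therefore injective on $U$.

Since ${\rm e}^{-\tau y}p\,{\rm e}^{\tau y}=\sum_j(-\tau)^j\ad_y^j(p)/j!$, the series $G(t)^{-1}pG(t)$ has all its coefficients in $\liepoly$.
Let $q_1,\ldots,q_n$ span a complement of $\mathfrak a$. Then $G(t)^{-1}pG(t)$ equals $\sum_jb_j(t)q_j$ plus a series with coefficients in $\mathfrak a$, where the $b_j\in\re[[t]]$ depend on $p$. Consequently,
\[
\Phi_p=\big(c,G(s)G(t)\cdot G(t)^{-1}pG(t)\big)=\sum_{j=1}^nb_j(t)\,(c,G(s)G(t)q_j).
\]
Similarly, let $q_1^\prime,\ldots,q^\prime_{n^\prime}$ span a complement of $\mathfrak b$. Expanding $G(s)pG(s)^{-1}$ gives
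\[
\Phi_p=\sum_{i=1}^{n^\prime}a_i(s)\,(c,q_i^\prime G(s)G(t))
\]
with $a_i\in\re[[s]]$. Lemma~\ref{le:two-modules} now applies to $V=\{\Phi_p:p\in U\}$.
\end{proof}

\begin{corollary} \label{co:square}
If $c$ is coefficient reversible and has finite Lie rank $n$, then $\dim\gc\leq n^2$.
\end{corollary}

\begin{example}
The bound $n^2$ is attained for every $n\geq1$. Take $m=1$ and $N_0=\diag(2,4,\ldots,2^n)$, let $N_1$ be the $n\times n$ matrix of ones, and fix $z_0\neq0$.
The series $(c,\eta)=z_0^TN_\eta z_0$ is coefficient reversible, and $\rho_L(c)\leq n$.
The numbers $2^i-2^j$, $i\neq j$, are distinct and nonzero. By a Vandermonde argument, the matrices $\ad_{N_0}^l(N_1)$, $l\geq1$, span all matrices with zero diagonal.
These generate $\mathfrak{sl}_n$, and $N_0$ has nonzero trace, so $N_0$ and $N_1$ generate $\mathfrak{gl}_n$.
It follows that $p\in\ic$ exactly when $N_p=0$. Hence $\dim\gc=n^2$, and the corollary forces $\rho_L(c)=n$.
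\end{example}

\subsection{Realizations on matrix groups}

The next lemma is standard. A proof is included for completeness.

\begin{lemma} \label{le:minimal}
If \eqref{eq:affine} realizes $F_c$ and has dimension $\rho_L(c)$, then the germ of $g_p$ at $z_0$ is zero if and only if $p\in\ic$.
\end{lemma}

\begin{proof}
The identity $(c,\xi p\eta)=L_\eta L_pL_\xi h(z_0)$ shows that $g_p=0$ implies $p\in\ic$.
The array $(c,\xi q)=dL_\xi h(z_0)\,g_q(z_0)$, $q\in\liepoly$, has rank $\rho_L(c)$. So the vectors $g_q(z_0)$ span the tangent space, and the covectors $dL_\xi h(z_0)$ span its dual.
If $p\in\ic$, the first fact shows that all derivatives of the analytic function $L_pL_\xi h$ vanish at $z_0$. Thus $L_pL_\xi h=0$ for every $\xi$, and the second fact gives $g_p=0$ near $z_0$.
\end{proof}

\begin{example}
The system $\dot z=1+z^3u$, $z(0)=0$, $y=z$ has $\rho_L(c)=1$. Its vector fields generate $z^j\partial/\partial z$ for every $j\geq0$.
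Therefore $\tilde c$ has infinite Lie rank, and so does the coefficient reversible series $c+\tilde c$.
\end{example}

For a symmetric invertible matrix $J$, write $Z^\sharp=J^{-1}Z^TJ$. This operation is an involution that reverses products.

\begin{theorem} \label{th:matrix-realization}
A series $c\in\allseriesLC$ is coefficient reversible and has finite Lie rank if and only if $F_c$ has a matrix realization
\begin{equation} \label{eq:matrix}
\dot Z=\Big(N_0+\sum_{i=1}^mN_iu_i\Big)Z,\quad Z(0)=I,\quad y=H(Z),
\end{equation}
where $H$ is analytic near $I$ and, for some symmetric invertible $J$, $N_i^\sharp=N_i$ for all $i$ and $H(Z^\sharp)=H(Z)$.
The $N_i$ can be chosen to generate a Lie algebra of dimension at most $\rho_L(c)^2$.
\end{theorem}

\begin{proof}
The solution of \eqref{eq:matrix} is $Z[u]=\sum_\eta N_\eta E_\eta[u]$. If $N_i^\sharp=N_i$ for all $i$, then $N_\eta^\sharp=N_{\tilde\eta}$, and \eqref{eq:input-reversal} gives
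\begin{equation} \label{eq:sharp}
Z[u](t)^\sharp=Z[u_t](t).
\end{equation}
So a realization of the stated type is input reversible. Hence $\tilde c=c$, and $\rho_L(c)$ is finite.

For the converse, take a minimal realization \eqref{eq:affine}. By Corollary~\ref{co:square} and Ado's theorem, there are matrices $A_0,\ldots,A_m$ such that $p\mapsto A_p$ has kernel $\ic$ on $\liepoly$. Let $\mathcal G$ be the connected matrix Lie group whose Lie algebra they generate.
By Lemma~\ref{le:minimal}, $A_p\mapsto g_p$ is a well defined anti-homomorphism of Lie algebras.
Lie's second theorem integrates it to a local analytic left action of $\mathcal G$ near $z_0$ with $g_p(z)=\frac{d}{d\epsilon}{\rm e}^{\epsilon A_p}\cdot z\,|_{\epsilon=0}$.

If $\dot Y=(A_0+\sum_iA_iu_i)Y$ and $Y(0)=I$, then $z=Y\cdot z_0$ solves \eqref{eq:affine}. Thus $F_c[u]=H_1(Y[u])$, where $H_1(Y)=h(Y\cdot z_0)$.
A small neighborhood of $I$ in $\mathcal G$ is an embedded analytic submanifold, so $H_1$ extends analytically to all matrices near $I$. Now set
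\[
N_i=\begin{bmatrix}A_i&0\\0&A_i^T\end{bmatrix},\quad
J=\begin{bmatrix}0&I\\I&0\end{bmatrix},\quad
H(Z)=\tfrac12H_1(Z_{11})+\tfrac12H_1((Z^\sharp)_{11}),
\]
where the subscript denotes the upper left block. Then $N_i^\sharp=N_i$ and $H(Z^\sharp)=H(Z)$. By \eqref{eq:sharp}, the output of \eqref{eq:matrix} is $\frac12F_c[u](t)+\frac12F_c[u_t](t)=F_c[u](t)$.
Finally, $N_p=\diag(A_p,A_{\tilde p}^T)$, and $\ic$ is invariant under reversal. So the $N_i$ generate a copy of $\gc$.
\end{proof}

\section{Palindromic series of finite Lie rank}
\label{sec:palindromic}

Let $\cmix$ be the restriction of $c$ to the mixed words. Then
\begin{equation} \label{eq:split}
c=\sum_{i=0}^mf_i(x_i)+\cmix
\end{equation}
for some $f_i\in\re[[z]]$.
This section first characterizes finite Lie rank in terms of $\cmix$, then bounds the Hankel rank of $\cmix$, and finally interprets these results in the state space. No growth condition is imposed until the last step.

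\subsection{Characterization}

The main result of the paper is stated next.

\begin{theorem} \label{th:main}
For a palindromic series $c\in\allseries$, the following are equivalent:
\begin{enumerate}
\item[(i)] $c$ has finite Lie rank;
\item[(ii)] $\cmix$ is rational;
\item[(iii)] $c$ can be written as
\begin{equation} \label{eq:normal-form}
c=\sum_{i=0}^mf_i(x_i)+q+\sum_{l=1}^L\tilde\xi_l\,\phi_l(\mu_l\nu_l)\,\mu_l\,\xi_l,
\end{equation}
where the $f_i\in\re[[z]]$ are arbitrary, $q$ is a palindromic polynomial, the $\xi_l$ are words, $\mu_l$ and $\nu_l$ are palindromes that are not both empty, and the $\phi_l\in\re[[z]]$ are rational functions.
\end{enumerate}
If $\rho_L(c)=n$ is finite, then \eqref{eq:normal-form} can be chosen with $\deg q<2(n+1)^2$, $|\xi_l|\leq(n+1)^2$, and $|\mu_l\nu_l|\leq2n$.
\end{theorem}

The proof uses two lemmas. The first limits how long a mixed word in the support can repeat its initial letter.

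\begin{lemma} \label{le:runs}
Let $c$ be palindromic with finite Lie rank $n$. If $a^rb\zeta\in\supp(c)$, where $a\neq b$ are letters and $\zeta\in X^\ast$, then $r<n^2$.
\end{lemma}

\begin{proof}
By Corollary~\ref{co:square}, the Lie polynomials $\ad_a^j(b)$, $0\leq j\leq n^2$, are linearly dependent modulo $\ic$. Hence, for some $e\leq n^2$, the ideal $\ic$ contains an element
\[
p=\ad_a^e(b)+\sum_{j<e}\gamma_j\ad_a^j(b)=a^eb+\sum_{i<e,\;j\leq e}\gamma_{ij}\,a^iba^j.
\]
Suppose $r\geq e$. Then
\[
0=(c,a^{r-e}p\,\zeta)=(c,a^rb\zeta)+\sum_{i<e,\;j\leq e}\gamma_{ij}\,(c,a^{r-e+i}ba^j\zeta).
\]
The palindrome $a^rb\zeta$ ends with $a^r$. This suffix cannot include the displayed letter $b$, so $\zeta$ ends with $a^r$.
Each word in the last sum therefore ends with $a^r$ but does not begin with $a^r$. It is not a palindrome, and its coefficient is zero.
This leaves $(c,a^rb\zeta)=0$, contrary to the hypothesis. Thus $r<e\leq n^2$.
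\end{proof}

The second lemma uses the fact that a prefix of a palindrome determines the suffix of the same length. After a left shift, a relation among Lie polynomials then becomes a relation among individual words.

\begin{lemma} \label{le:shifts}
Let $c$ be palindromic with finite Lie rank $n$, and put $k=(n+1)^2$.
\begin{enumerate}
\item[(a)] $\rho_H(\omega^{-1}\cmix)\leq k$ for every $\omega\in X^k$.
\item[(b)] Every word in $\supp(\cmix)$ of length at least $2k$ has the form $\tilde\xi(\mu\nu)^i\mu\xi$, where $|\xi|\leq k$ and $\mu,\nu$ are palindromes with $1\leq|\mu\nu|\leq2n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\omega\in X^k$ with $d=\omega^{-1}\cmix\neq0$. Then $\omega$ is a prefix of a mixed word in $\supp(c)$. By Lemma~\ref{le:runs}, $\omega$ begins with $a^rb$, where $a\neq b$ and $1\leq r\leq n^2-1$.
In particular, $\omega$ is mixed. Hence $d=\omega^{-1}c$, and $\rho_L(d)\leq n$ by \eqref{eq:shift}.

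For $0\leq j\leq k$, let $\eta_j$ be the suffix of $\tilde\omega$ of length $j$. Every palindrome beginning with $\omega$ ends with $\eta_j$. Therefore
\begin{equation} \label{eq:one-word}
\Hank_d(\eta)=0\quad\text{for all }\eta\in X^j\setminus\{\eta_j\},\quad 0\leq j\leq k.
\end{equation}
Let $\Lambda$ be the set of odd integers $j$ with $r<j\leq r+2n+2$. It has $n+1$ elements, none exceeds $k$, and any two differ by at most $2n$.
For $j\in\Lambda$, the word $\eta_j$ is mixed and has odd length. Theorem~\ref{th:DT} provides $p_j\in\mathcal L_j$ with $(p_j,\eta_j)=1$, and \eqref{eq:one-word} gives $\Hank_d(\eta_j)=\Hank_d(p_j)$.
These $n+1$ series lie in a space of dimension at most $n$. So there are $e\in\Lambda$ and real numbers $\lambda_j$ such that
\begin{equation} \label{eq:recurrence}
\Hank_d(\eta_e)=\sum_{j\in\Lambda,\;j<e}\lambda_j\Hank_d(\eta_j).
\end{equation}

(a) By \eqref{eq:one-word} and \eqref{eq:recurrence}, each word of length $e$ is congruent modulo $\ker\Hank_d$ to a linear combination of shorter words. The same holds for all longer words, because the kernel is a left ideal.
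The range of $\Hank_d$ is thus spanned by the images of the words of length less than $e$. By \eqref{eq:one-word}, at most $e$ of these images are nonzero. Hence $\rho_H(d)\leq e\leq k$.

(b) Let $\zeta\in\supp(\cmix)$ have length at least $2k$, and apply the construction above to its prefix $\omega$ of length $k$. Write
\[
\zeta=\omega\zeta^\prime\eta_e=\tilde\eta_e\pi\eta_e,
\]
where $\pi$ is a palindrome. The coefficient of $\zeta^\prime$ on the left side of \eqref{eq:recurrence} is nonzero. So $\omega\zeta^\prime\eta_j\in\supp(c)$ for some $j\in\Lambda$ with $j<e$.
Let $\eta_e=\theta\eta_j$, so that $1\leq|\theta|\leq2n$. Then
\[
\omega\zeta^\prime\eta_j=\tilde\eta_j\,\tilde\theta\pi\,\eta_j
\]
is a palindrome, which means that $\tilde\theta\pi=\pi\theta$.
Lemma~\ref{le:conjugacy} gives $\tilde\theta=\mu\nu$, $\theta=\nu\mu$, and $\pi=(\mu\nu)^i\mu$. The first two equations imply $\nu\mu=\tilde\nu\tilde\mu$, so $\mu$ and $\nu$ are palindromes. The claim follows with $\xi=\eta_e$.
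\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
No Lie polynomial contains a word $x_i^j$ with $j\geq2$, so each $f_i(x_i)$ has Lie rank at most one. The remaining terms in \eqref{eq:normal-form} are rational. By subadditivity and \eqref{eq:split}, each of (ii) and (iii) implies (i).

Assume (i), with $n=\rho_L(c)$ and $k=(n+1)^2$. Then
\[
\cmix=\sum_{|\omega|<k}(\cmix,\omega)\,\omega+\sum_{|\omega|=k}\omega\,(\omega^{-1}\cmix)
\]
is rational by Lemma~\ref{le:shifts}(a). This proves (ii).

Next, list the finitely many triples $(\xi_l,\mu_l,\nu_l)$, $1\leq l\leq L$, permitted by Lemma~\ref{le:shifts}(b). Define the regular languages
\[
R_l=\{\tilde\xi_l(\mu_l\nu_l)^i\mu_l\xi_l:i\geq0\}.
\]
The restriction $d_l$ of $\cmix$ to $R_l\setminus(R_1\cup\cdots\cup R_{l-1})$ is rational, say $(d_l,\eta)=CN_\eta z_0$. Therefore
\[
\phi_l(z)=\sum_{i=0}^\infty(d_l,\tilde\xi_l(\mu_l\nu_l)^i\mu_l\xi_l)\,z^i
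=CN_{\tilde\xi_l}(I-zN_{\mu_l\nu_l})^{-1}N_{\mu_l\xi_l}z_0
\]
is a rational function, and $d_l=\tilde\xi_l\phi_l(\mu_l\nu_l)\mu_l\xi_l$.
By Lemma~\ref{le:shifts}(b), $q=\cmix-\sum_ld_l$ is a palindromic polynomial of degree less than $2k$. This proves (iii) with the stated bounds.
\end{proof}

\begin{example}
Let $\phi(z)=\sum_{j\geq0}\alpha_jz^j$. The series $\sum_j\alpha_jx_1^j$ has finite Lie rank for every $\phi$.
In contrast, each of
\[
\sum_{j=0}^\infty\alpha_j\,x_1x_0^jx_1,\qquad\sum_{j=0}^\infty\alpha_j\,(x_0x_1)^jx_0
\]
has finite Lie rank if and only if $\phi$ is rational. The series $\sum_j\alpha_jx_1^jx_0^jx_1^j$ has finite Lie rank if and only if $\phi$ is a polynomial.
\end{example}

\begin{example}
Theorem~\ref{th:main} does not extend to coefficient reversible series. The series $c=\sum_\eta|\eta|!\,\eta$ has Lie rank one \citep[Example~3.5]{Gray-Verriest_25}. Its mixed part has factorial growth, so it is not rational.
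\end{example}

\subsection{A bound on the Hankel rank}

The proof above sums over all words of length $(n+1)^2$, so it gives only an exponential estimate for $\rho_H(\cmix)$, and one that depends on $m$. Far fewer words actually contribute.

\begin{theorem} \label{th:Hankel-bound}
If $c\in\allseries$ is palindromic with finite Lie rank $n$, then
\[
\rho_H(\cmix)\leq(n+1)^{14+8\log_2(n+1)}.
\]
\end{theorem}

\begin{proof}
If $n=0$, then $c$ is constant and $\cmix=0$. So assume $k=(n+1)^2\geq4$. Let
\begin{equation} \label{eq:W}
W=\{\omega\in X^\ast:\xi\omega\pi\tilde\omega\tilde\xi\in\supp(c)\text{ for some }\xi,\pi\in X^\ast\}
\end{equation}
be the set of factors of the first halves of words in the support. Put $W_j=W\cap X^j$ and $S=W_0\cup\cdots\cup W_k$.
Corollary~\ref{co:square} gives $\dim\gc\leq k$. By Lemma~\ref{le:count} in the appendix, $|W_j|\leq2B$ for $j\leq k$, where $B=k^{4+2\log_2k}$.

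Delete from the Hankel matrix of $\cmix$ the rows $\xi\in S$ and the columns $\eta$ with $\tilde\eta\in S$. The rank drops by at most $2|S|$.
Consider a nonzero entry $(\cmix,\xi\eta)$ that remains. Since $\xi\eta$ is a palindrome in $\supp(c)$, the shorter of the words $\xi$ and $\tilde\eta$ belongs to $W$. It is not in $S$, so both words are longer than $k$.
Hence $\xi$ has a prefix $\omega\in W_k$, and row $\xi$ is a row of the Hankel matrix of $\omega^{-1}\cmix$. By Lemma~\ref{le:shifts}(a), the remaining matrix has rank at most $k|W_k|$. Thus
\[
\rho_H(\cmix)\leq4(k+1)B+2kB\leq k^3B=k^{7+2\log_2k},
\]
which is the asserted bound.
\end{proof}

\subsection{Existence and nonexistence of realizations}

\begin{corollary}
Let $c\in\allseriesLC$ be palindromic. If $F_c$ has a realization \eqref{eq:affine} of dimension $n$, then it has a realization
\begin{align*}
\dot z&=N_0z+\sum_{i=1}^mN_izu_i,\quad z(0)=z_0,\\
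\dot w_i&=u_i,\quad w_i(0)=0,\quad i=0,1,\ldots,m,\\
y&=Cz+\sum_{i=0}^mh_i(w_i),
\end{align*}
where each $h_i$ is analytic at $0$ and $z$ has dimension at most $(n+1)^{14+8\log_2(n+1)}$.
\end{corollary}

\begin{proof}
Here $\rho_L(c)\leq n$, so Theorem~\ref{th:Hankel-bound} gives a bilinear realization of $F_{\cmix}$ of the stated size. If $f_i(x_i)=\sum_jf_{ij}x_i^j$ in \eqref{eq:split}, take $h_i(w)=\sum_jf_{ij}w^j/j!$. This converges near $0$ because $c\in\allseriesLC$.
\end{proof}

\begin{corollary} \label{co:obstructions}
A palindromic series $c\in\allseries$ has infinite Lie rank and infinite Hankel rank in each of the following cases:
\begin{enumerate}
\item[(a)] its support contains words $a^rb\zeta$ with letters $a\neq b$ and $r$ arbitrarily large;
\item[(b)] its coefficients on mixed words satisfy no bound $|(c,\eta)|\leq KM^{|\eta|}$;
\item[(c)] the number of words of length $j$ in its support is unbounded in $j$.
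\end{enumerate}
\end{corollary}

\begin{proof}
Case (a) is Lemma~\ref{le:runs}. Case (b) contradicts Theorem~\ref{th:main}(ii), since rational series grow at most geometrically. Case (c) contradicts \eqref{eq:normal-form}, where each term other than $q$ has at most one word of each length.
\end{proof}

Both series in \eqref{eq:maximal} fall under case (a).

\section{Palindromic SISO linear systems}
\label{sec:linear}

Throughout this section $X=\{x_0,x_1\}$ and
\begin{equation} \label{eq:linear}
c=\sum_{j=0}^\infty\alpha_j\,x_0^jx_1x_0^j,\qquad\phi(z)=\sum_{j=0}^\infty\alpha_jz^j,
\end{equation}
where the $\alpha_j$ are arbitrary real numbers.

\subsection{Exact ranks}

\begin{theorem}
The series \eqref{eq:linear} has infinite Lie rank and infinite Hankel rank unless $\phi$ is a polynomial. If $\phi$ has degree $N\geq1$, then $\rho_L(c)=N+2$ and $\rho_H(c)=2N+2$.
\end{theorem}

\begin{proof}
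The first claim is Corollary~\ref{co:obstructions}(a). Let $\deg\phi=N\geq1$.
Words containing $x_1$ at least twice lie in $\ker\Hank_c$. Words containing it once are mapped into the space $U$ of polynomials in $x_0$ of degree at most $N$.
As in \citet{Gray-Verriest_25}, consider $p_i=\ad_{x_0}^i(x_1)$. For $0\leq j\leq N$,
\[
(c,x_0^jp_i)=\begin{cases}(-1)^N\binom iN\alpha_N\neq0,&i+j=2N,\\0,&i+j>2N.\end{cases}
\]
So $\Hank_c(p_N),\ldots,\Hank_c(p_{2N})$ is a basis of $U$.
The polynomials $\Hank_c(x_0^i)$, $0\leq i\leq N$, have distinct degrees $2N+1-i$, and all their words contain $x_1$. For $i>N$ they vanish.
They add $N+1$ to the Hankel rank. Only $\Hank_c(x_0)$ adds to the Lie rank.
\end{proof}

\subsection{Algebraic generating series}

The reduction to a linear system in the next proof follows \citet[Theorem~3.1]{Makarov_21}.

\begin{theorem} \label{th:algebraic}
The series \eqref{eq:linear} is algebraic if and only if $\phi$ is a rational function.
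\end{theorem}

\begin{proof}
If $\phi$ is rational, then $\alpha_j=CA^jv$ for some real matrices $C,A,v$. The vector of series $d=\sum_jA^jv\,x_0^jx_1x_0^j$ and the series $c$ solve the proper system
\[
d=vx_1+A\,x_0dx_0,\qquad c=Cv\,x_1+CA\,x_0dx_0.
\]

Conversely, let $(d_1,\ldots,d_N)$ solve a proper system $z_i=p_i$, with $d_1=c$. Introduce commuting scalar variables $s,t$ and put
\[
a_i(s)=\sum_{j}(d_i,x_0^j)s^j,\qquad f_i(s,t)=\sum_{j,l}(d_i,x_0^jx_1x_0^l)s^jt^l.
\]
Setting $x_1=0$ shows that $a=(a_1,\ldots,a_N)$ solves the commutative system $a-p(s,0,a)=0$, with $a(0)=0$. By properness, its Jacobian with respect to $a$ at the origin is the identity.
Hence the $a_i$ are holomorphic near $0$ and algebraic. The field $\mathbb K=\C(s,a_1,\ldots,a_N)$ is a finite extension of $\C(s)$, so it is ramified over only finitely many points.

Next, collect the words containing $x_1$ exactly once. That letter comes either from a monomial of $p_i$ or from one substituted component $d_j$. The factors to its left contribute $s$ or $a_l(s)$, and those to its right contribute $t$ or $a_l(t)$. This yields
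\[
f=b+Bf,
\]
where the entries of $b$ and $B$ are polynomials in $s,t,a(s),a(t)$. No $z_j$ occurs alone as a monomial of $p_i$, so $B(0,0)=0$.
By Cramer's rule, $\phi(st)=f_1(s,t)$ is a quotient of two such polynomials whose denominator equals $1$ at the origin.
Thus $\phi$ is holomorphic near $0$, and $s\mapsto\phi(t_0s)$ belongs to $\mathbb K$ for every sufficiently small $t_0\neq0$. In particular, $\phi$ is an algebraic function.

If this function had a branch point $z_\ast\in\C\setminus\{0\}$, then $\mathbb K$ would be ramified over the infinitely many points $z_\ast/t_0$.
So its Riemann surface is a connected unramified cover of $\C\setminus\{0\}$, and a loop around $0$ permutes all of its branches cyclically.
The branch $\phi$ is holomorphic at $0$, and hence is fixed by this loop. There is therefore only one branch, and $\phi$ is rational.
\end{proof}

\begin{example}
For $\alpha_j=KM^{2j}(2j)!$, the series $\phi$ diverges. So the locally maximal series in \eqref{eq:maximal} is not algebraic, as conjectured by \citet[Section~5.1]{Gray-Verriest_25}.
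Growth is not the only obstruction. For $\alpha_j=\binom{2j}{j}$, the coefficients grow geometrically and $\phi(z)=(1-4z)^{-1/2}$ is an algebraic function, yet $c$ is not an algebraic series.
\end{example}

\section{Conclusions}
\label{sec:conclusions}

A coefficient reversible series of finite Lie rank $n$ was shown to have a syntactic Lie algebra of dimension at most $n^2$, and this bound is sharp.
This led to a complete description of the scalar palindromic series of finite Lie rank. Apart from series in a single letter, they are rational, and their long words have a periodic center between ends of bounded length.
In the SISO linear case, both ranks were computed and the algebraic series were identified.
The numerical bounds in Theorems~\ref{th:main} and~\ref{th:Hankel-bound} are not claimed to be optimal. In particular, it remains open whether $\rho_H(\cmix)$ is bounded by a polynomial in $\rho_L(c)$ for palindromic $c$.

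\appendix

\section{Counting factors}

\begin{lemma} \label{le:count}
Let $c$ be palindromic, and let $k\geq2$ be an integer with $\dim\gc\leq k$. Define $W$ by \eqref{eq:W} and $W_j=W\cap X^j$. Then
\[
|W_j|\leq2k^{4+2\log_2k},\quad0\leq j\leq k.
\]
\end{lemma}

\begin{proof}
Every factor of a word in $W$ is again in $W$. The argument has three steps.

{\em Step 1. For $j\geq1$, the functionals $p\mapsto(p,\omega)$ on $\mathcal L_j$, $\omega\in W_j$, span a space of dimension at most $k$.}
Given $\omega\in W_j$, choose $\xi,\pi$ as in \eqref{eq:W}. For $\theta\in X^j$, the word $\xi\theta\pi\tilde\omega\tilde\xi$ can be a palindrome only if $\theta=\omega$. So for $p\in\mathcal L_j$,
\[
(c,\xi\,p\,\pi\tilde\omega\tilde\xi)=(p,\omega)\,(c,\xi\omega\pi\tilde\omega\tilde\xi),
\]
and the last factor is nonzero. Each functional therefore vanishes on $\mathcal L_j\cap\ic$, which has codimension at most $k$ in $\mathcal L_j$.

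{\em Step 2. Let $\omega$ be a mixed word of odd length $i$, and let $j\leq i$. At most $(j+1)k$ words $\nu\in X^j$ satisfy $\omega\nu\in W$. The same bound holds for $\nu\omega\in W$.}
By Theorem~\ref{th:DT}, there is a $p\in\mathcal L_i$ with $(p,\omega)=1$. Repeated use of the identity $qx=xq+[q,x]$ gives, for each $\nu\in X^j$, an expansion
\[
p\,\nu=\sum_{|\theta|\leq j}\theta\,q_{\theta,\nu},\qquad q_{\theta,\nu}\in\mathcal L_{i+j-|\theta|}.
\]
For $0\leq l\leq j$, factor $\omega=\theta_l\omega_l$ with $|\theta_l|=l$. This is possible because $j\leq i$. Then for $\nu,\nu^\prime\in X^j$,
\[
\delta_{\nu\nu^\prime}=(p\,\nu,\omega\nu^\prime)=\sum_{l=0}^j(q_{\theta_l,\nu},\omega_l\nu^\prime).
\]
Let $\nu$ and $\nu^\prime$ range over the words with $\omega\nu,\omega\nu^\prime\in W$. Since $\omega_l\nu^\prime\in W$, Step~1 shows that each of the $j+1$ matrices on the right has rank at most $k$.
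Their sum is an identity matrix, whose size is thus at most $(j+1)k$. The other case is the mirror image, using $xq=qx+[x,q]$.

{\em Step 3. Doubling the length.}
The functionals defined by distinct letters are independent on $\mathcal L_1$, so $|W_1|\leq k$ by Step~1. Hence each $W_j$ contains at most $k$ words that are not mixed, and $|W_j|\leq k^3$ for $j\leq3$.

Let $\kappa_j$ be the number of mixed words in $W_j$. For $3<j\leq k$, choose $e\geq1$ such that $i=2^e+1$ satisfies $i<j\leq2i-1$.
In a word of length $j$, the prefix and suffix of length $i$ overlap. If the word is mixed, one of them must be mixed. Step~2 then gives
\[
\kappa_j\leq2(j-i+1)k\,\kappa_i\leq2k^2\kappa_i.
\]
Induction on $e$ yields $\kappa_j\leq(2k^2)^ek^3$. Since $e<\log_2k$, this is at most $k^{4+2\log_2k}$. Adding the words that are not mixed completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Berstel \& Reutenauer(1988)]{Berstel-Reutenauer_88}
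J.~Berstel and C.~Reutenauer, {\em Rational Series and Their Languages}, Springer, Berlin, 1988.

\bibitem[D\"om\"osi et~al.(2016)]{Domosi-etal_16}
P.~D\"om\"osi, S.~Fazekas, and M.~Ito, On Chomsky hierarchy of palindromic languages, {\em Acta Cybernet.}, 22 (2016), 703--713.

\bibitem[Duchamp \& Thibon(1989)]{Duchamp-Thibon_89}
G.~Duchamp and J.-Y.~Thibon, Le support de l'alg\`ebre de Lie libre, {\em Discrete Math.}, 76 (1989), 123--132.

\bibitem[Fliess(1981)]{Fliess_81}
M.~Fliess, Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives, {\em Bull. Soc. Math. France}, 109 (1981), 3--40.

\bibitem[Fliess(1983)]{Fliess_83}
M.~Fliess, R\'ealisation locale des syst\`emes non lin\'eaires, alg\`ebres de Lie filtr\'ees transitives et s\'eries g\'en\'eratrices non commutatives, {\em Invent. Math.}, 71 (1983), 521--537.

\bibitem[Gray \& Verriest(2025)]{Gray-Verriest_25}
W.~S.~Gray and E.~I.~Verriest, On symmetries in analytic input-output systems, arXiv:2501.02280, 2025.

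\bibitem[Horv\'ath et~al.(1987)]{Horvath-etal_87}
S.~Horv\'ath, J.~Karhum\"aki, and J.~Kleijn, Results concerning palindromicity, {\em J. Inform. Process. Cybernet.}, 23 (1987), 441--451.

\bibitem[Isidori(1995)]{Isidori_95}
A.~Isidori, {\em Nonlinear Control Systems}, 3rd ed., Springer, London, 1995.

\bibitem[Lyndon \& Sch\"utzenberger(1962)]{Lyndon-Schutzenberger_62}
R.~C.~Lyndon and M.-P.~Sch\"utzenberger, The equation $a^M=b^Nc^P$ in a free group, {\em Michigan Math. J.}, 9 (1962), 289--298.

\bibitem[Makarov(2021)]{Makarov_21}
V.~Makarov, Bounded languages described by GF(2)-grammars, arXiv:1912.13401, version dated 2021.

\bibitem[Michos(2010)]{Michos_10}
I.~C.~Michos, On the support of the free Lie algebra: the Sch\"utzenberger problems, {\em Discrete Math. Theor. Comput. Sci.}, 12(3) (2010), 1--28.

\bibitem[Mikhailichenko(1985)]{Mikhailichenko_85}
G.~G.~Mikhailichenko, Phenomenological and group symmetry in the geometry of two sets (theory of physical structures), {\em Dokl. Akad. Nauk SSSR}, 284 (1985), 39--43.

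\bibitem[Salomaa \& Soittola(1978)]{Salomaa-Soittola_78}
A.~Salomaa and M.~Soittola, {\em Automata-Theoretic Aspects of Formal Power Series}, Springer, New York, 1978.

\bibitem[Wang \& Sontag(1992)]{Wang-Sontag_92}
Y.~Wang and E.~D.~Sontag, Generating series and nonlinear systems: analytic aspects, local realizability, and i/o representations, {\em Forum Math.}, 4 (1992), 299--322.

\end{thebibliography}

\end{document}
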